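\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumerate,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\M}{\mathbf M}
\newcommand{\U}{\mathbf U}
\newcommand{\dd}{\mathbf d}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\HS}{\mathbb H^1(0,\pi;\mathbb S^2)}
\newcommand{\R}{\mathcal R}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\A}{\mathsf A}
\newcommand{\m}{\mathsf m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[LLGEs: controllability by one scalar control]{Landau--Lifshitz--Gilbert equations on an interval: large-time approximate controllability by one scalar control, and a support theorem}
\author{Claude}
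\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Landau--Lifshitz--Gilbert equations with exchange energy only, on $(0,\pi)$ with Neumann conditions, with precession $\mu_1\neq0$ and damping $\mu_2>0$. Biswas, Hausenblas and Mukherjee proposed to control them through three low modes with independent amplitudes. We tie the three amplitudes together, so that the applied field is $u(t)h(x)$ with $h=a_1e_1+a_2e_2+a_3\cos x\,e_1$ fixed and $u$ scalar. Suppose that $a_1a_2a_3\ne0$, and that either $|a_1|<|a_2|$ or $\mu_2/|\mu_1|$ is below a threshold depending on $h$. We prove that the system is then globally approximately controllable in $H^1$, in large time. If $a_1a_2a_3=0$, it is not. The positive result extends to a class of planar profiles $h$. Under the same hypotheses, every invariant measure of the equations driven through $h$ by one real Brownian motion has full support.
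\end{abstract}

\maketitle

\section{Introduction}

Below the Curie temperature, the state of a ferromagnetic wire is a field of unit vectors $\M(t,x)\in\Sp$. It evolves by the Landau--Lifshitz--Gilbert equations (LLGEs), which combine precession with damping. With exchange energy only and an applied field $\mathbf v$, they read
\begin{equation}\label{LLG}
\left\{\begin{array}{l}
\M_t=\mu_1\M\times\M_{xx}-\mu_2\M\times(\M\times\M_{xx})+\M\times\mathbf v,\quad t>0,\ x\in(0,\pi),\\
\M_x(t,0)=\M_x(t,\pi)=0,\\
\M(0)=\M_0\in\HS.
\end{array}\right.
\end{equation}
Throughout the paper $\mu_1\neq0$ and $\mu_2>0$.

Several kinds of control have been studied for these and related equations. Alouges and Beauchard \cite{AB} treat switching in small ellipsoidal samples. Controls which are arbitrary functions on an open subset are used by Coron and Xiang \cite{CX} for the harmonic map heat flow, and by Jiao and Tai \cite{JT} for local exact controllability of the LLGEs on $\mathbb T^2$. Biswas, Hausenblas and Mukherjee \cite{BHM}, in the spirit of Agrachev and Sarychev \cite{AS}, look for as few Fourier modes as possible. They select $e_1$, $e_2$ and $\cos x\,e_1$, whose Lie brackets generate all the other cosine modes. Mukherjee, Fahim and Hausenblas \cite{MFH} pursue this approach for the harmonic map heat flow with three or six controls, and list the smallest possible number of controls as an open problem.

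The equations in \cite{BHM} are posed on $(0,2\pi)$. There, forcing by the modes $\cos kx$ preserves the symmetry $x\mapsto2\pi-x$, which rules out global controllability. We therefore work on $(0,\pi)$, where these modes form the Neumann basis. No result of \cite{BHM} is used below.

In this article we ask whether the three modes need three controls. We take
\begin{equation}\label{one}
\mathbf v(t,x)=u(t)h(x),
\end{equation}
where $u$ is a real, piecewise constant control and the profile $h$ is fixed. Our main example is
\begin{equation}\label{tied}
h(x)=a_1e_1+a_2e_2+a_3\cos x\,e_1 .
\end{equation}
There are now no brackets between control fields. The control term conserves $\M(x)\cdot h(x)$ at every point $x$, and the drift is irreversible and smoothing. Nevertheless, one control can be enough.

\subsection{Controllability of deterministic LLGEs by one control}

\begin{defi}
The system \eqref{LLG}--\eqref{one} is \emph{globally $\mathbb H^1$-approximately controllable} if, for all $\M_0,\M_1\in\HS$ and $\delta>0$, there is $T_0$ such that for every $T\ge T_0$ some control gives $\|\M(T)-\M_1\|_{H^1}<\delta$.
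\end{defi}

\begin{thm}\label{T1}
Let $h$ be given by \eqref{tied}.
\begin{enumerate}[(i)]
\item If $a_1a_2a_3\neq0$ and $|a_1|<|a_2|$, the system is globally $\mathbb H^1$-approximately controllable.
\item If $a_1a_2a_3\ne0$, the same holds whenever $|\mu_1|>\kappa(h)\mu_2$, with $\kappa(h)$ given by \eqref{kappa}.
\item If $a_1a_2a_3=0$, there is an initial state whose reachable set is not dense, even for the $L^2$ distance.
\end{enumerate}
\end{thm}

The positive statements follow from a result for more general profiles. A function on $[0,\pi]$ is called \emph{smooth} if its even $2\pi$-periodic extension is $C^\infty$, and $\langle\cdot\rangle$ denotes the mean value.

\begin{defi}\label{adm}
Let $h:[0,\pi]\to e_3^\perp\setminus\{0\}$ be smooth. Put
\[
r=|h|,\qquad n=h/r,\qquad V=(r')^2,\qquad W=V\,n\otimes n .
\]
We call $h$ \emph{admissible} if the zero set $Z$ of $V$ is finite and $V$ attains its maximum over $[0,\pi]$ at a single point $x_*$, where $V''(x_*)<0$ and $n'(x_*)\ne0$.
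\end{defi}

Note that $0,\pi\in Z$, so $x_*$ is an interior point. Let $\Gamma=\langle h\otimes h\rangle-\langle h\rangle\otimes\langle h\rangle$ and $\Sigma=\langle W\rangle$. If $\langle h\rangle\neq0$, let $\Gamma_{jk}$, $\Sigma_{jk}$ be their entries in the basis $\nu_1=\langle h\rangle/|\langle h\rangle|$, $\nu_2=e_3\times\nu_1$. For admissible $h$ we have $\Sigma_{22}>0$, since $n$ turns near $x_*$, and we set
\begin{equation}\label{kappa}
\kappa(h)=2(\Sigma_{11}+|\Sigma_{12}|)/\Sigma_{22}.
\end{equation}

\begin{thm}\label{T2}
Let $h$ be admissible.
\begin{enumerate}[(i)]
\item The set of states reachable from the constant state $e_3$ is dense in $\HS$.
\item Suppose that $\langle h\rangle\ne0$ and $\Gamma_{12}\neq0$, and that either $\Gamma_{11}<\Gamma_{22}$ or $|\mu_1|>\kappa(h)\mu_2$. Then the system is globally $\mathbb H^1$-approximately controllable.
\end{enumerate}
\end{thm}

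Both theorems are proved in Section \ref{S3}, along the following lines. A strong pulse, a short free evolution and the opposite pulse together imitate an anisotropy with easy axis $n(x)$. A large anisotropy makes $e_3$ a saddle with many unstable directions, and the closure of the reachable set contains its whole unstable manifold. This lets us prescribe one of the two components of $\M$: the point $\M(x)$ can be placed freely on a certain loxodrome with poles $\pm n(x)$.

For the second component we let $\M$ oscillate rapidly along the loxodrome. The free flow damps the oscillation. Because $\mu_1\ne0$, it leaves behind a transversal displacement, which we can prescribe. Repeating this step finitely many times, we approach any target.

\subsection{Support theorem for stochastic LLGEs}

Let $\beta$ be a real Brownian motion. With the boundary and initial conditions of \eqref{LLG}, consider
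\begin{equation}\label{SLLG}
d\M=\big(\mu_1\M\times\M_{xx}-\mu_2\M\times(\M\times\M_{xx})\big)dt+(\M\times h)\circ d\beta .
\end{equation}
This equation has a unique solution with paths in $C([0,T];H^1)\cap L^2(0,T;H^2)$, see \cite{BGJ,BMM}. Gussetti \cite{Gu} proved that it has an invariant measure.

\begin{thm}\label{T3}
Assume the hypotheses of Theorem \ref{T1}(i), \ref{T1}(ii) or \ref{T2}(ii). For all $\M_0,\M_1\in\HS$ and $\delta>0$,
\[
\mathbb P\big(\|\M(T)-\M_1\|_{H^1}<\delta\big)>0\quad\text{for all sufficiently large }T.
\]
Every invariant probability measure of \eqref{SLLG} has support $\HS$.
\end{thm}

\subsection{Novelty and relation to earlier methods}

To our knowledge, this is the first global controllability result for the exchange LLGEs with one scalar control. For nonlinear heat equations with multiplicative control, the global results of \cite{DPU} use a saturating family of controls. The single-input parabolic results of \cite{ACU} have eigensolutions as targets. Global single-input results are known for linear Schr\"odinger equations \cite{CMSB}, where the drift is unitary.

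Several of our tools are borrowed. Enlarging the set of available motions is the saturation method \cite{Ju,AS}. The extraction of a quadratic term from two opposite pulses follows Duca and Nersesyan \cite{DN}; see also \cite{BP,DPU}. The maximal rank argument in Lemma \ref{rank} is familiar from switched linear systems \cite{SGL}. Lemma \ref{incl} is a form of the inclination lemma of Palis \cite{Pa}, and the use of fast loops recalls convex integration \cite{Gr}. The new steps are Propositions \ref{lox} and \ref{shift}, which take the place of brackets between control fields.

We obtain no estimate on the control time. We also leave open the case $\mu_1=0$, and the case $a_1a_2a_3\neq0$, $|a_1|\ge|a_2|$, $|\mu_1|\le\kappa(h)\mu_2$.

\section{Wellposedness and stability of the LLGEs}\label{S2}

From now on $h$ is admissible, except in the proof of Theorem \ref{T1}(iii).

\subsection{Function spaces, operators and coordinates}

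Functions on $[0,\pi]$ are identified with their even $2\pi$-periodic extensions, and $H^k$ denotes the Sobolev space of such functions. We write $\|\cdot\|$ for the $L^2$ norm. For $p\in\Sp$ let $P_p$ be the orthogonal projection onto $p^\perp$, and put
\[
\A(p)v=\mu_1p\times v+\mu_2P_pv,\qquad X(\M)=\A(\M)\M_{xx},\qquad Q(\M)=\A(\M)W\M .
\]
Let $S_t$ be the semiflow of $X$. Let $G_s$ and $\Q_\tau$ be the flows of the pointwise vector fields $\M\times h$ and $Q$. Thus $G_s$ rotates $\M(x)$ about $n(x)$ through the angle $-sr(x)$, and it commutes with $Q$.

We identify $e_3^\perp$ with $\mathbb C$ and put $\mu=\mu_2+i\mu_1$. The Mercator map
\[
\m(\xi+i\upsilon)=(\tanh\xi,\ \sech\xi\sin\upsilon,\ \sech\xi\cos\upsilon)
\]
is an orientation preserving conformal covering $\mathbb C\to\Sp\setminus\{\pm e_1\}$, with conformal factor $\sech\xi\le1$ and $\m(0)=e_3$. For $\M=\m(\zeta)$, the equation $\M_t=X(\M)$ becomes
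\begin{equation}\label{merc}
\zeta_t=\mu\big(\zeta_{xx}-\tanh(\re\zeta)\,\zeta_x^2\big).
\end{equation}
Let $F(x)$ be the rotation about $e_3$ which takes $e_1$ to $n(x)$, and write $\M[\zeta](x)=F(x)\m(\zeta(x))$. Every complex number is uniquely $\mu\theta+i\phi$ with $\theta,\phi$ real. On $\M[\mu\theta+i\phi]$ the flow $\Q_\tau$ acts by
\begin{equation}\label{Qflow}
\dot\theta=V\tanh(\mu_2\theta),\qquad\dot\phi=0 .
\end{equation}
Finally, $\D$ is the space of smooth real functions vanishing near $Z$.

\subsection{Wellposedness and stability}

Let $Y(\M)$ be either $\M\times h$ or $Q(\M)$, and let $u$ be piecewise constant. We use the following standard facts about $\M_t=X(\M)+uY(\M)$. For data in $\HS$ there is a unique global solution, and it lies in
\begin{equation}\label{class}
L^2(0,T;H^2)\cap H^1(0,T;L^2)\subset C([0,T];H^1).
\end{equation}
It is smooth in $x$ for $t>0$, and up to $t=0$ for smooth data. In charts it depends smoothly on the data, in each $H^k$ with $k\ge1$.

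Indeed, near any smooth map we can write $\M=O(x)\m(w)$ with $O(x)\in SO(3)$. The equation for $w$ is semilinear with principal part $\mu\partial_x^2$, and its nonlinearity is smooth from $H^1$ to $L^1\subset H^{-3/4}$. So \cite[Chapter 3]{He} applies, and the energy inequality bounds the $H^1$ norm on finite time intervals. See also \cite{BGJ,BMM}.

We need a stability estimate which is uniform at the length scale $1/K$.

\begin{lem}\label{stab}
There is $\eta>0$, depending only on $\mu$, with the following property. Let $\M,\U$ be $\Sp$-valued maps of class \eqref{class}, and let $\dd=\M-\U$ satisfy
\[
\dd_t=X(\M)-X(\U)+u\,(Y(\M)-Y(\U))+f .
\]
Let $K\geq1$ and suppose that $b(t):=\|\U_{xx}(t)\|_\infty\le BK^2$. Put $\mathcal E=K\|\dd\|^2+K^{-1}\|\dd_x\|^2$. As long as $\mathcal E\le\eta$,
\begin{equation}\label{E}
\mathcal E'+\mu_2K\|\dd_x\|^2\le C(b+|u|)\mathcal E+2K\|f\|\|\dd\|+CK^{-1}\|f\|^2,
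\end{equation}
where $C$ depends only on $\mu$, $h$ and $B$.
\end{lem}

\begin{proof}
We have $|\U_x|^2=-\U\cdot\U_{xx}\le b$, and $\|\dd\|_\infty^2\le C_0\mathcal E$ with an absolute constant $C_0$. Write $X(\M)=\mu_1(\M\times\M_x)_x+\mu_2(\M_{xx}+|\M_x|^2\M)$. Since $\M\cdot\dd=-\U\cdot\dd=|\dd|^2/2$,
\[
\int(X(\M)-X(\U))\cdot\dd=-\mu_2\|\dd_x\|^2-\mu_1\int(\dd\times\U_x)\cdot\dd_x+\frac{\mu_2}2\int(|\M_x|^2+|\U_x|^2)|\dd|^2 .
\]
As $|\M_x|^2\le2|\dd_x|^2+2b$, for small $\eta$ we get
\begin{equation}\label{E0}
\tfrac{d}{dt}\|\dd\|^2+\mu_2\|\dd_x\|^2\le C(b+|u|)\|\dd\|^2+2\|f\|\|\dd\| .
\end{equation}
Next,
\[
|X(\M)-X(\U)-\mu_2\dd_{xx}-\mu_1\M\times\dd_{xx}|\le C\big(b|\dd|+b^{1/2}|\dd_x|+|\dd_x|^2\big),
\]
and integration by parts gives $\|\dd_x\|_{L^4}^2\le3\|\dd\|_\infty\|\dd_{xx}\|$. Test the equation with $-\dd_{xx}$ and integrate the term containing $Y$ by parts. For small $\eta$,
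\begin{equation}\label{E1}
\tfrac d{dt}\|\dd_x\|^2\le C(b+|u|)\big(\|\dd_x\|^2+(1+b)\|\dd\|^2\big)+C\|f\|^2 .
\end{equation}
Now add $K$ times \eqref{E0} to $K^{-1}$ times \eqref{E1}.
\end{proof}

\begin{lem}\label{two}
For a sequence $K\to\infty$, let $\U=\U^K$ be $\Sp$-valued maps of class \eqref{class} on $[0,T_K]$. Put $f=X(\U)-\U_t$ and $b=\|\U_{xx}\|_\infty$. Suppose that
\[
b\le CK^2,\qquad\int_0^{T_K}\big(b+K\|f\|+\|f\|^2\big)\,dt\le C .
\]
Then $\dd=S_{T_K}\U(0)-\U(T_K)$ satisfies $\|\dd\|=O(K^{-1})$ and $\|\dd_x\|=O(1)$.
\end{lem}

\begin{proof}
Apply Lemma \ref{stab} to $\M=S_t\U(0)$. Since $2K\|\dd\|\le K\mathcal E+1$,
\[
\mathcal E'\le(Cb+K\|f\|)\mathcal E+\|f\|+CK^{-1}\|f\|^2,\qquad\mathcal E(0)=0 .
\]
Gronwall's inequality gives $\mathcal E=O(K^{-1})$. In particular $\mathcal E$ stays below $\eta$ for large $K$.
\end{proof}

\subsection{Relaxation to constants}

\begin{lem}\label{relax}
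\begin{enumerate}[(i)]
\item For every $\M\in\HS$, $S_t\M$ converges in $H^1$ to a constant $S_\infty\M$.
\item For $\zeta_0$ small in $H^3$, the solution of \eqref{merc} is $\zeta=\Lambda(\zeta_0)+\tilde\zeta$, where $\Lambda(\zeta_0)\in\mathbb C$ and $e^{\mu_2t/2}\tilde\zeta\in C_b([0,\infty);H^3)$ depend smoothly on $\zeta_0$. With $z=e^{t\mu\partial_x^2}\zeta_0$,
\begin{equation}\label{Lam}
\Lambda(\zeta_0)=\langle\zeta_0\rangle-\mu\int_0^\infty\langle(\re z)\,z_x^2\rangle\,dt+O(\|\zeta_0\|_{H^3}^4).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Along the flow, $\frac d{dt}\|\M_x\|^2=-2\mu_2\|\M\times\M_{xx}\|^2$. Poincar\'e's inequality for $\M\times\M_x$, which vanishes at $0$ and $\pi$, gives $\|\M_x\|\le\|\M\times\M_{xx}\|$. So $\|\M_x\|$ decays exponentially, and $\frac d{dt}\langle\M\rangle=\mu_2\langle|\M_x|^2\M\rangle$ is integrable.

(ii) Let $\mathcal Y_k=e^{-\mu_2t/2}C_b([0,\infty);H^k)$. The nonlinearity of \eqref{merc} is a smooth map $\mathbb C\oplus\mathcal Y_3\to\mathcal Y_2$, with leading term $-\mu(\re\zeta)\zeta_x^2$ at $0$. The Duhamel operator is bounded from $\mathcal Y_2$ to $\mathbb C\oplus\mathcal Y_3$. For the mean this follows from $\int_0^t=\int_0^\infty-\int_t^\infty$. On functions of mean zero it follows from $\|e^{t\mu\partial_x^2}\|_{H^2\to H^3}\le C(1+t^{-1/2})e^{-\mu_2t}$. The implicit function theorem gives a smooth solution map with $\zeta=z+O(\|\zeta_0\|_{H^3}^3)$. Integrating the mean of \eqref{merc} in time gives \eqref{Lam}.
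\end{proof}

\section{Controllability of the system \eqref{LLG} by one control}\label{S3}

A set $\R\subset\HS$ is called \emph{invariant} if it is nonempty and closed, and no controlled trajectory leaves it. The closure of the set reachable from any state is invariant. We fix an invariant set $\R$ and aim to show that it is the whole space. Its smooth elements are dense in it, because $S_t\M\to\M$ as $t\downarrow0$.

\subsection{Extension of the control system}

We first show that $\R$ is closed under a weaker kind of convergence.

\begin{lem}\label{clos}
Let $\M$ be a smooth state, let $\M_j\in\R$, and put $\dd_j=\M_j-\M$. If $\|\dd_j\|\to0$ and $\|\dd_j\|\|\partial_x\dd_j\|\le\eta/8$ for large $j$, then $\M\in\R$.
\end{lem}

\begin{proof}
We may assume $\dd_j\neq0$. Apply Lemma \ref{stab} to $S_t\M_j$ and $\U=S_t\M$, with $K_j=\eta/(8\|\dd_j\|^2)\to\infty$ and $B=1$. Then $\mathcal E(0)\le\eta/4$. Hence $\mathcal E\le\eta/2$ on an interval $[0,t_0]$ independent of $j$. Integrating \eqref{E} gives
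\[
\int_0^{t_0}\|S_t\M_j-S_t\M\|_{H^1}^2dt\le C/K_j\to0 .
\]
So $S_t\M\in\R$ for almost every $t<t_0$, and we let $t\downarrow0$.
\end{proof}

For $0<\eps\le1$ let $\Phi^\eps_t$ be the semiflow of
\begin{equation}\label{aniso}
\M_t=\eps X(\M)+Q(\M).
\end{equation}

\begin{lem}\label{ext}
The maps $G_s$ $(s\in\mathbb R)$, $\Q_\tau$ $(\tau\ge0)$ and $\Phi_t^\eps$ $(t\ge0)$ send $\R$ into itself.
\end{lem}

\begin{proof}
By continuity it suffices to treat a smooth $\M\in\R$.

For $G_s$, use the control $u=s/\delta$ on $[0,\delta]$ and compare the solution with $\U=G_{st/\delta}\M$. Lemma \ref{stab}, with $K=1$ and the bounded residual $f=X(\U)$, shows that the final state tends to $G_s\M$ as $\delta\to0$.

For $\Q_\tau$, put $\U(t)=G_K\Q_{K^2t}\M$ for $0\le t\le\tau/K^2$. The rotation $G_K$ is a smooth function of $x$ and of the angle $Kr(x)$, periodic in the latter. Hence, uniformly,
\[
\U_{xx}=K^2V(\U\times n)\times n+O(K)=K^2(W\U-V\U)+O(K).
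\]
Since $\A(\U)\U=0$, we get $X(\U)=K^2Q(\U)+O(K)=\U_t+O(K)$, so Lemma \ref{two} applies. As $|\partial_xG_{-K}|\le CK$, the difference
\[
\dd_K=G_{-K}S_{\tau/K^2}G_K\M-\Q_\tau\M
\]
satisfies $\|\dd_K\|=O(K^{-1})$ and $\|\partial_x\dd_K\|=O(1)$. By Lemma \ref{clos}, $\Q_\tau\M\in\R$.

For $\Phi^\eps_t$, let $\U(t)=\Phi_t^\eps\M$ on a bounded time interval. By Taylor's formula, $\Q_\delta S_{\eps\delta}\U(t)=\U(t+\delta)+O(\delta^2)$ in $H^1$. The map $\Q_\delta$ is $e^{C\delta}$-Lipschitz on bounded sets of $H^1$. Together with Lemma \ref{stab}, this gives, for $\mathbf N$ close to $\U(t)$,
\[
\|\Q_\delta S_{\eps\delta}\mathbf N-\U(t+\delta)\|_{H^1}\le e^{C\delta}\|\mathbf N-\U(t)\|_{H^1}+C\delta^2 .
\]
Thus $(\Q_{t/j}S_{\eps t/j})^j\M\to\U(t)$ as $j\to\infty$.
\end{proof}

\subsection{The unstable manifold of $e_3$}

Near $e_3$ we use the chart $\M=\m(w)$. Here $w$ belongs to $E=H^1(0,\pi;\mathbb C)$, regarded as a real Hilbert space. Equation \eqref{aniso} becomes
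\begin{equation}\label{chart}
w_t=Lw+\mathcal N(w),\qquad L=\mu H,\qquad H=\eps\partial_x^2+W,
\end{equation}
where $\mathcal N(w)=-\eps\mu\tanh(\re w)w_x^2+q(x,w)$, with $q$ smooth and $q=O(|w|^2)$.

\begin{lem}\label{rank}
Suppose that $e_3\in\R$. Let $\Pi$ be a bounded linear map of $E$ onto a finite-dimensional space. There are an integer $k$ and a $C^1$ map $\varkappa$ from a neighbourhood of $0\in\mathbb R^k$ to $E$ such that $\varkappa(0)=0$, $\m(\varkappa(s))\in\R$, and $\Pi D\varkappa(0)$ is onto.
\end{lem}

\begin{proof}
Finite compositions of the maps $S_t$ and $\Q_\tau$ fix $w=0$. Their derivatives at $0$ form the semigroup $\mathcal S$ generated by $e^{t\mu\partial_x^2}$ and $e^{\tau\mu W}$, $t,\tau\geq0$. All elements of $\mathcal S$ have dense range. Moreover $\frac d{ds}G_se_3=ih$ at $s=0$. Let $E_0$ be the closed real span of $\mathcal S(ih)$. It is invariant under $e^{t\mu\partial_x^2}$ and under $\mu W$. We claim that $E_0=E$.

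Let $\ell(f)=\sum_{k\geq0}\re(\bar\ell_kf_k)$ be a continuous functional vanishing on $E_0$, where $f_k$ are the cosine coefficients of $f$. For $f\in E_0$ we have $\sum_k\re(\bar\ell_kf_ke^{-\mu k^2t})=0$ for all $t\ge0$. The terms have different decay rates, so each vanishes identically. As $\mu_1\ne0$, this means
\begin{equation}\label{modes}
\re(\bar\ell_0f_0)=0,\qquad\bar\ell_kf_k=0\quad(k\geq1).
\end{equation}
Choose $l\ge1$ with $h_l\ne0$. Taking $f=ih$ shows that $\ell_l=0$ for every such $\ell$. Hence $z\cos lx\in E_0$ for all $z\in\mathbb C$. Since $n\cdot\mu n=\mu_2$, it follows that
\[
(\mu W)^j(z\cos lx)=\mu_2^{j-1}V^j(n\cdot z)\cos lx\;\mu n\in E_0,\qquad j\geq1 .
\]
Suppose that some $\ell_k\ne0$, and put $g=(\ell_k\cdot\mu n)\cos kx\cos lx$. By \eqref{modes}, $\int_0^\pi V^jg\,n\,dx=0$ for all $j\ge1$. By Weierstrass' theorem, $\int_0^\pi\psi(V)g\,n\,dx=0$ for all continuous $\psi$ with $\psi(0)=0$. Each value slightly below $\max V$ is taken at exactly two points $x_-<x_*<x_+$, close to $x_*$. A change of variables gives
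\[
\sum_\pm g(x_\pm)\,n(x_\pm)/|V'(x_\pm)|=0 .
\]
Since $n'(x_*)\neq0$, the vectors $n(x_\pm)$ are linearly independent, so $g$ vanishes near $x_*$. But each of the three factors of $g$ has only isolated zeros there. This proves the claim.

Now let $\Psi_1,\dots,\Psi_k$ be compositions as above, with derivatives $A_1,\dots,A_k\in\mathcal S$, and put
\[
\varkappa(s)=\Psi_1G_{s_1}\cdots\Psi_kG_{s_k}(0).
\]
Then $\m(\varkappa(s))\in\R$ by Lemma \ref{ext}, and $\partial_{s_j}\varkappa(0)=A_1\cdots A_j(ih)$. Choose $k$ and the $\Psi_j$ so that the range $E'$ of $\Pi D\varkappa(0)$ has maximal dimension. Appending one more factor shows that $\Pi A_1\cdots A_kA(ih)\in E'$ for all $A\in\mathcal S$. By the claim, $\Pi A_1\cdots A_kE\subset E'$. As $A_1\cdots A_k$ has dense range, $E'=\Pi E$.
\end{proof}

For a half-line $I=(-\infty,-T]$ let $\mathcal X=L^2(I;H^2)\cap H^1(I;L^2)$. This space embeds in $C_0(I;H^1)\cap L^2(I;W^{1,\infty})$, uniformly in $T$. Hence, for small $w,\tilde w\in\mathcal X$ and uniformly in $\eps\le1$,
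\begin{equation}\label{Nlip}
\|\mathcal N(w)-\mathcal N(\tilde w)\|_{L^2(I;L^2)}\le C(\|w\|_{\mathcal X}+\|\tilde w\|_{\mathcal X})\|w-\tilde w\|_{\mathcal X}.
\end{equation}

\begin{lem}\label{hyp}
There is a sequence $\eps\to0$ along which $L$ has no spectrum on the imaginary axis, and $\partial_t-L$ has a right inverse $\mathcal G:L^2(I;L^2)\to\mathcal X$ of norm at most $C\eps^{-3}$. The constant $C$ is independent of $\eps$ and $T$.
\end{lem}

\begin{proof}
The self-adjoint operator $A_0=-\partial_x^2+W$ is positive definite, since no nonzero constant $z\in\mathbb C$ satisfies $Wz\equiv0$. The operator $B_0=A_0^{-1/2}WA_0^{-1/2}$ is nonnegative and of trace class. Write its positive eigenvalues as $1/\sigma_j$. Since $\sum1/\sigma_j<\infty$, there are arbitrarily large $c$ with $|c-\sigma_j|\ge1$ for all $j$. For these, $\|(1-cB_0)^{-1}\|\le1+c$. Put $\eps=1/(c-1)$. Then $H=-\eps A_0^{1/2}(1-cB_0)A_0^{1/2}$, so $\|H^{-1}\|\le C\eps^{-2}$ on $L^2$.

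Regard $\mu$ as a real $2\times2$ matrix with symmetric part $\mu_2$, and complexify. Let $\omega\in\mathbb R$ and $(i\omega-L)z=f$. The real part of the scalar product with $Hz$ gives $\mu_2\|Hz\|\le\|f\|$. Therefore
\[
|\omega|\|z\|+\|z\|_{H^2}\le C\eps^{-3}\|f\| .
\]
As $L$ has compact resolvent, $i\omega-L$ is invertible. To define $\mathcal G$, extend the data by zero to $t\in\mathbb R$, solve by Fourier transform in $t$, and restrict to $I$. Plancherel's theorem gives the bound.
\end{proof}

\begin{lem}\label{anc}
Suppose that $e_3\in\R$, and let $\eps$ be as in Lemma \ref{hyp}. If $\U^*$ solves \eqref{aniso} on $(-\infty,0]$ and $\U^*(t)\to e_3$ in $H^1$ as $t\to-\infty$, then $\U^*(0)\in\R$.
\end{lem}

\begin{proof}
In the chart, $\Psi=\Phi_1^\eps$ is $C^1$ near $0$ with derivative $e^L$. This operator is compact and has no spectrum on the unit circle. Let $E=E^u\oplus E^s$ be its hyperbolic splitting, so that $\dim E^u<\infty$. Apply Lemma \ref{rank} to the projection onto $E^u$. By the inverse function theorem, $\R$ contains, in the chart, the graph of a $C^1$ map $\gamma$ from a neighbourhood of $0\in E^u$ to $E^s$, with $\gamma(0)=0$.

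By Lemma \ref{ext}, $\R$ contains the forward iterates of this graph. By Lemma \ref{incl} in the Appendix, it contains $\U^*(t_0)$ for $t_0$ sufficiently negative. So it contains $\U^*(0)=\Phi^\eps_{-t_0}\U^*(t_0)$.
\end{proof}

\begin{prop}\label{lox}
If $e_3\in\R$, then $\M[\mu\theta]\in\R$ for every $\theta\in\D$.
\end{prop}

\begin{proof}
We construct solutions as in Lemma \ref{anc} with $\U^*(0)\to\M[\mu\theta]$ as $\eps\to0$. We may assume $\theta\not\equiv0$. Fix $0<\lambda<\mu_2\min_{\operatorname{supp}\theta}V$. Let $\mathcal F$ be the space of smooth functions of $(t,x)$, $t\le0$, which vanish for $x\notin\operatorname{supp}\theta$ and which, together with all their derivatives, are $O(e^{\lambda t})$.

\emph{Step 1: approximate solutions of any order.} For $\M=\M[\zeta]$, equation \eqref{aniso} has the form
\[
\zeta_t=\mu V\tanh(\re\zeta)+\eps\tilde X(x,\zeta,\zeta_x,\zeta_{xx}).
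\]
Here $\tilde X$ is smooth, and $\tilde X(x,0,0,0)=0$ because $\M[0]=e_3$. Insert $\zeta=\sum_{j=0}^N\eps^j(\mu\theta_j+i\phi_j)$. At order zero, take $\phi_0=0$ and define $\theta_0\in\mathcal F$ by $\sinh(\mu_2\theta_0)=e^{\mu_2Vt}\sinh(\mu_2\theta)$. At order $j\geq1$ we must solve
\[
\partial_t\theta_j=\mu_2V\sech^2(\mu_2\theta_0)\,\theta_j+g_j,\qquad\partial_t\phi_j=\tilde g_j,
\]
where $g_j,\tilde g_j\in\mathcal F$ are determined by the earlier terms. Take $\phi_j=\int_{-\infty}^t\tilde g_j$ and $\theta_j(0)=0$.

The backward propagator of the first equation from $s$ to $t\le s$ is $O(e^{-\mu_2V(s-t)})$. By the choice of $\lambda$, $\theta_j=O(e^{\lambda t})$. By induction, its derivatives solve the same equation with sources $O(e^{\lambda t})$, so $\theta_j\in\mathcal F$. The map $\U=\M[\zeta]$ therefore solves \eqref{aniso} up to a residual bounded by $C_N\eps^{N+1}e^{\lambda t}$. Also $\U(0)\to\M[\mu\theta]$ in $H^1$ as $\eps\to0$. There is a constant $B$ \emph{independent of $N$} such that $\|\U_{xx}\|_\infty\le B$ once $\eps$ is small in terms of $N$.

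\emph{Step 2: correction near $t=-\infty$.} Let $N\ge7$, let $\eps$ be as in Lemma \ref{hyp}, and put $T=4\lambda^{-1}\log(1/\eps)$. On $I=(-\infty,-T]$ we have $\U=\m(w)$ with $\|w\|_{\mathcal X}\le C_N\eps^4$. The residual $f=w_t-Lw-\mathcal N(w)$ has norm at most $C_N\eps^{N+1}$ in $L^2(I;L^2)$. By \eqref{Nlip}, for small $\eps$ the map
\[
z\mapsto\mathcal G\big(\mathcal N(w+z)-\mathcal N(w)-f\big)
\]
is a contraction of the ball of radius $\eps^4$ in $\mathcal X$, with Lipschitz constant at most $C_N\eps$. Its fixed point satisfies $\|z\|_{\mathcal X}\le C_N\eps^{N-2}$. Then $\U^*=\m(w+z)$ solves \eqref{aniso} on $I$ and tends to $e_3$ as $t\to-\infty$. We continue it up to $t=0$.

\emph{Step 3: the interval $[-T,0]$.} Apply Lemma \ref{stab} in the time variable $\eps t$, with $K=1$, $Y=Q$ and $u=1/\eps$. In the original time, as long as $\mathcal E=\|\U^*-\U\|_{H^1}^2\le\eta$, it gives
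\[
\mathcal E'\le C_1\mathcal E+C_N\eps^{2N+1},\qquad\mathcal E(-T)\le C_N\eps^{2N-4}.
\]
Here $C_1$ depends on $B$ but not on $N$. Thus $\mathcal E\le C_N\eps^{2N-4-4C_1/\lambda}$ on $[-T,0]$. Fix $N$ so large that the exponent is positive, and let $\eps\to0$. Then $\U^*(0)\to\M[\mu\theta]$, and $\U^*(0)\in\R$ by Lemma \ref{anc}.
\end{proof}

\subsection{Moving across the loxodromes}

For an odd integer $m\ge3$ and real $p,\sigma,\rho$, consider the loop
\begin{equation}\label{loop}
\vartheta_{p,\sigma,\rho}(y)=p+\rho(\cos y+\cos my)+\sigma\cos(m+1)y .
\end{equation}
The next lemma is proved by a Fourier computation in Appendix \ref{AppB}.

\begin{lem}\label{cubic}
There are $m$ and $\rho_0>0$, depending only on $\mu$, such that $\Lambda(\mu\vartheta_{0,0,\rho})=0$ for $0\le\rho\le\rho_0$, and $(p,\sigma)\mapsto\Lambda(\mu\vartheta_{p,\sigma,\rho_0})$ is a diffeomorphism from a neighbourhood of $0\in\mathbb R^2$ onto a disc $\{|\omega|<\delta_0\}\subset\mathbb C$.
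\end{lem}

\begin{prop}\label{shift}
If $e_3\in\R$, then $\M[\mu\theta+i\phi]\in\R$ for all $\theta,\phi\in\D$.
\end{prop}

\begin{proof}
Call $\phi\in\D$ \emph{good} if $\M[\mu\theta+i\phi]\in\R$ for all $\theta\in\D$. By Proposition \ref{lox}, $0$ is good. Let $\phi$ be good. We claim that
\begin{equation}\label{claim}
\M[i\phi+\omega]\in\R\quad\text{whenever }\omega\in\D+i\D\text{ and }\|\omega\|_\infty<\delta_0 .
\end{equation}
Let $(p(x),\sigma(x))$ be the preimage of $\omega(x)$ in Lemma \ref{cubic}, so that $p,\sigma\in\D$. Choose $\rho\in\D$ with $0\le\rho\le\rho_0$ and $\rho=\rho_0$ on $\operatorname{supp}\omega$. Put $\vartheta(x,y)=\vartheta_{p(x),\sigma(x),\rho(x)}(y)$. Then $\Lambda(\mu\vartheta(x,\cdot))=\omega(x)$ for every $x$.

Let $\zeta(\tau,x,y)$ solve \eqref{merc} in the variables $(\tau,y)$ with datum $\mu\vartheta(x,\cdot)$, and put
\[
\mathbf P(\tau,x,y)=F(x)\,\m\big(i\phi(x)+\zeta(\tau,x,y)\big).
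\]
Imaginary translations and rotations preserve the free equation, so $\mathbf P_\tau=\A(\mathbf P)\mathbf P_{yy}$. By Lemma \ref{relax}(ii), $\mathbf P-\M[i\phi+\omega]$ is $O(e^{-\mu_2\tau/2})$, together with its derivatives in $(x,y)$ of order at most two.

For an integer $K$ let $\U(t,x)=\mathbf P(K^2t,x,Kx)$, $0\le t\le1/K$. The function $x\mapsto\vartheta(x,Kx)$ belongs to $\D$ and $\phi$ is good, so $\U(0)\in\R$. Moreover $X(\U)-\U_t=\A(\U)(2K\mathbf P_{xy}+\mathbf P_{xx})$, whence
\[
|X(\U)-\U_t|\le C\big(1+Ke^{-\mu_2K^2t/2}\big),\qquad|\U_{xx}|\le C\big(1+K^2e^{-\mu_2K^2t/2}\big).
\]
So Lemma \ref{two} applies. Also $\U(1/K)-\M[i\phi+\omega]=O(Ke^{-\mu_2K/2})$ in $C^1$. Thus $S_{1/K}\U(0)\in\R$ differs from $\M[i\phi+\omega]$ by $O(K^{-1})$ in $L^2$ and by $O(1)$ in $H^1$. Lemma \ref{clos} gives \eqref{claim}.

Now let $\theta,\tilde\phi\in\D$ with $\|\tilde\phi\|_\infty<\delta_0/2$. Let $\theta_{-\tau}\in\D$ be obtained from $\theta$ by running \eqref{Qflow} backward for a time $\tau$. It tends to $0$ uniformly as $\tau\to\infty$, since $V>0$ on $\operatorname{supp}\theta$. For large $\tau$, \eqref{claim} and Lemma \ref{ext} give
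\[
\M[\mu\theta+i(\phi+\tilde\phi)]=\Q_\tau\M[i\phi+\mu\theta_{-\tau}+i\tilde\phi]\in\R .
\]
So $\phi+\tilde\phi$ is good. As $\delta_0$ does not depend on $\phi$, every element of $\D$ is good.
\end{proof}

\subsection{$\mathbb H^1$-approximate controllability}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) We show that an invariant set $\R$ containing $e_3$ is the whole space. For $\varrho\geq0$ consider the statement
\[
(\mathrm P_\varrho)\qquad\M[\zeta]\in\R\ \text{ for all smooth }\zeta\text{ with }\max_Z|\zeta|\le\varrho .
\]
Proposition \ref{shift} gives $(\mathrm P_0)$, because $\D$ is $H^1$-dense among the real functions vanishing on $Z$.

Assume $(\mathrm P_\varrho)$, and let $\max_Z|\zeta|\le\varrho+\delta$. At each point of $Z$ subtract from $\zeta$ a multiple of a fixed smooth bump, rescaled to width $1/j$ and of height at most $\delta$, so as to obtain $\zeta_j$ with $\max_Z|\zeta_j|\le\varrho$. Since $\m$ is $1$-Lipschitz, $\dd_j=\M[\zeta_j]-\M[\zeta]$ satisfies
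\[
\|\dd_j\|\le C\delta j^{-1/2},\qquad\|\partial_x\dd_j\|\le C\delta j^{1/2}+C_\zeta,
\]
with $C$ independent of $\zeta$ and $\varrho$. If $C^2\delta^2<\eta/8$, Lemma \ref{clos} gives $(\mathrm P_{\varrho+\delta})$. Hence $\M[\zeta]\in\R$ for all smooth $\zeta$.

These states are dense. Indeed, for a smooth state $\M$, the rotations $O$ such that $O\M(x)=\pm n(x)$ for some $x$ form a smooth two-parameter family, which is a null set in $SO(3)$. For any other $O$, the path $F^{-1}O\M$ lifts under $\m$, so that $O\M=\M[\zeta]$ with $\zeta$ smooth.

(ii) We show that every invariant set $\R$ contains $e_3$. By Lemma \ref{relax}(i), the compact set $\mathcal C$ of constant states in $\R$ is nonempty.

We have $P_{e_3}\m(\zeta)=\zeta+O(|\zeta|^3)$. So \eqref{Lam} and rotation invariance give
\[
P_pS_\infty\M=P_p\langle\M\rangle+O(\|\M-p\|_{H^3}^3)
\]
for $\M$ near a constant $p$. Let $\bar G_s$ be the flow of $p\times\langle h\rangle$. Expanding $G_sp$ to second order and $\Q_\tau p$ to first order, we obtain, uniformly in $p\in\Sp$,
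\begin{align}
S_\infty G_sp&=\bar G_sp+\tfrac12s^2P_p\Gamma p+O(|s|^3),\label{c1}\\
S_\infty\Q_\tau p&=p+\tau\A(p)\Sigma p+O(\tau^2).\label{c2}
\end{align}
For $p\in\mathcal C$ and $\tau\geq0$ both left-hand sides lie in $\mathcal C$. By \eqref{c1}, $(S_\infty G_{s/j})^jp\to\bar G_sp$. Thus $\mathcal C$ is invariant under all rotations about $\nu_1$.

Suppose that $\min_{\mathcal C}|p\cdot\nu_1|=\cos\psi$ with $0\le\psi<\pi/2$. After changing the signs of both $\nu_1$ and $\nu_2$ if necessary, $\mathcal C$ contains all the points
\[
p=\cos\psi\,\nu_1+\sin\psi\,(\cos\alpha\,\nu_2+\sin\alpha\,e_3).
\]
If $\psi=0$, then $P_p\Gamma p=\Gamma_{12}\nu_2\ne0$, and \eqref{c1} contradicts minimality. So $\psi>0$. For $\cos\alpha=\pm1$,
\[
\nu_1\cdot P_p\Gamma p=(\Gamma_{11}-\Gamma_{22})\cos\psi\sin^2\psi\mp\Gamma_{12}\sin\psi\cos2\psi .
\]
If $\Gamma_{11}<\Gamma_{22}$, this is negative for one of the signs, and \eqref{c1} again contradicts minimality.

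If instead $|\mu_1|>\kappa(h)\mu_2$, we use
\begin{align*}
\nu_1\cdot(p\times\Sigma p)&=-\sin\psi\sin\alpha\,(\Sigma_{12}\cos\psi+\Sigma_{22}\sin\psi\cos\alpha),\\
\nu_1\cdot P_p\Sigma p&=(\Sigma_{11}-\Sigma_{22}\cos^2\alpha)\cos\psi\sin^2\psi-\Sigma_{12}\cos\alpha\sin\psi\cos2\psi .
\end{align*}
Take $|\cos\alpha|=|\sin\alpha|$, with $\Sigma_{12}\cos\alpha\ge0$ and $\mu_1\sin\alpha\cos\alpha>0$. Since $-\cos2\psi\le\sin\psi$,
\[
\nu_1\cdot\A(p)\Sigma p\le\sin^2\psi\,\Big(\mu_2(\Sigma_{11}+|\Sigma_{12}|)-\tfrac12|\mu_1|\Sigma_{22}\Big)<0 ,
\]
and \eqref{c2} contradicts minimality.

So $\mathcal C$ meets the great circle $\nu_1^\perp\cap\Sp$, and hence contains it. In particular $e_3\in\R$, and $\R=\HS$ by the proof of (i).

Finally, let $\M_0,\M_1$ and $\delta$ be given. We have shown that some control steers $S_\infty\M_0$ into the open $\delta$-ball around $\M_1$. By continuity, it does the same for $S_t\M_0$ when $t$ is large. Letting the system evolve freely for a time $t$ first, we obtain every sufficiently large control time.
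\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $a_1a_2a_3\neq0$. With $c=\cos x$ and $\sigma=a_1+a_3c$,
\[
V=a_3^2(1-c^2)\frac{\sigma^2}{\sigma^2+a_2^2}.
\]
So $Z$ is finite. If $a_1a_3c<0$ and $|c|<1$, replacing $c$ by $-c$ increases $V$. Hence all maximum points lie in the interval $\{|c|<1,\ a_1\sigma>0\}$. There $\log V$ has negative second derivative in $c$, because this holds for $\log(1-c^2)$ and because
\[
\frac d{d\sigma}\log\frac{\sigma^2}{\sigma^2+a_2^2}=\frac{2a_2^2}{\sigma(\sigma^2+a_2^2)}
\]
is decreasing on each half-line. So the maximum is unique and nondegenerate. Also $n'\neq0$ on $(0,\pi)$, since $h\times h'=a_2a_3\sin x\,e_3$. Thus $h$ is admissible.

Next, $\langle h\rangle=a_1e_1+a_2e_2$ and $\Gamma=\frac12a_3^2\,e_1\otimes e_1$. So $(\Gamma_{11},\Gamma_{12},\Gamma_{22})$ is a positive multiple of $(a_1^2,-a_1a_2,a_2^2)$, and Theorem \ref{T2} gives (i) and (ii).

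For (iii), if $a_3=0$ then constant states remain constant. If $a_2=0$, the state $e_1$ is fixed. If $a_1=0$, then $h(\pi-x)=Oh(x)$ with $O=\operatorname{diag}(-1,1,-1)\in SO(3)$. By uniqueness, the relation $\M(\pi-x)=O\M(x)$ is preserved. It defines a proper $L^2$-closed set of states which contains $e_2$.
\end{proof}

\section{Support theorem for stochastic LLGEs}

We use the Doss--Sussmann transformation, as in \cite{BMM}.

\begin{proof}[Proof of Theorem \ref{T3}]
For large $T$ there is a control $u$ whose trajectory $\U$ from $\M_0$ satisfies $\|\U(T)-\M_1\|_{H^1}<\delta/2$. Let $\M$ solve \eqref{SLLG}, and put $\rho(t)=\beta(t)-\int_0^tu$ and $\mathbf N=G_{-\rho}\M$. By the Stratonovich chain rule, almost surely,
\[
\mathbf N_t=\A(\mathbf N)G_{-\rho}(G_\rho\mathbf N)_{xx}+u\,\mathbf N\times h=X(\mathbf N)+u\,\mathbf N\times h+f,
\]
where $|f|\le C|\rho|(1+|\mathbf N_x|)$ as long as $|\rho|\le1$.

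Since $\M_0$ need not be smooth, we estimate $\dd=\mathbf N-\U$ directly. We have
\[
|X(\mathbf N)-X(\U)-\mu_2\dd_{xx}-\mu_1\mathbf N\times\dd_{xx}|\le C\big(|\U_{xx}||\dd|+|\U_x||\dd_x|+|\dd_x|^2\big).
\]
The $L^2$ norm of the right-hand side is at most $C\|\dd\|_{H^1}(\|\U_{xx}\|+\|\dd_{xx}\|)$. Test the equation for $\dd$ with $\dd-\dd_{xx}$. While $\|\dd\|_{H^1}$ is small and $|\rho|\le1$, we get
\[
\tfrac d{dt}\|\dd\|_{H^1}^2\le C(1+|u|+\|\U_{xx}\|^2)\|\dd\|_{H^1}^2+C\rho^2,\qquad\dd(0)=0 .
\]
By \eqref{class} and Gronwall's inequality, there is a deterministic $\delta'>0$ such that $\sup_{[0,T]}|\rho|<\delta'$ implies $\|\M(T)-\U(T)\|_{H^1}<\delta/2$. This event has positive probability, since Wiener measure has full support. The first assertion follows.

Let $\mathfrak p$ be an invariant probability measure, $\mathcal P_t$ the transition function, and $\mathcal O$ a nonempty open set. Then
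\[
\mathfrak p(\mathcal O)=\int\sum_{k\ge1}2^{-k}\mathcal P_k(\M_0,\mathcal O)\,\mathfrak p(d\M_0)>0,
\]
because the integrand is positive everywhere.
\end{proof}

\appendix

\section{An inclination lemma}

We prove the version of the inclination lemma \cite{Pa} used above. It does not require the map to be invertible.

\begin{lem}\label{incl}
Let $\Psi$ be a $C^1$ map near $0$ in a Banach space $E$, with $\Psi(0)=0$. Suppose that $D\Psi(0)$ has no spectrum on the unit circle, and let $E=E^u\oplus E^s$ be its hyperbolic splitting. Let $\gamma$ be a $C^1$ map from a neighbourhood of $0\in E^u$ to $E^s$, with $\gamma(0)=0$. Then there is a neighbourhood $\mathcal B$ of $0$ with the following property. If $(w_j)_{j\le0}\subset\mathcal B$ satisfies $w_{j+1}=\Psi(w_j)$ and $w_j\to0$ as $j\to-\infty$, then $w_0$ is a limit of forward iterates of points of the graph of $\gamma$.
\end{lem}

\begin{proof}
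Write $D\Psi(0)=A_u\oplus A_s$ and $g=\Psi-D\Psi(0)$. Choose equivalent norms with $\|A_u^{-1}\|,\|A_s\|\le q$ for some $q\in(0,1)$. Scale the norm of $E^s$ so that $\gamma$ is $q$-Lipschitz near $0$, and give $E$ the maximum of the two norms. Let $\mathcal B$ be a small closed ball on which $g$ is $(1-q)/2$-Lipschitz. For $(z_0,\dots,z_k)\in\mathcal B^{k+1}$ consider the equations
\begin{gather*}
z_0^s=\gamma(z_0^u),\qquad z_k^u=w_0^u,\\
z_{j+1}^s=A_sz_j^s+g^s(z_j),\qquad z_j^u=A_u^{-1}\big(z_{j+1}^u-g^u(z_j)\big)\qquad(0\le j<k).
\end{gather*}
The right-hand sides define a map of $\mathcal B^{k+1}$ into itself, which is a contraction with constant $(1+q)/2$ in the maximum norm. Its fixed point is an orbit of $\Psi$ starting on the graph. The contraction moves $(w_{-k},\dots,w_0)$ by at most $2\|w_{-k}\|$. Hence $\|z_k-w_0\|\le4\|w_{-k}\|/(1-q)\to0$.
\end{proof}

\section{A Fourier computation}\label{AppB}

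\begin{proof}[Proof of Lemma \ref{cubic}]
Equation \eqref{merc} is invariant under $\zeta\mapsto-\zeta$ and under the shift by $\pi$. For odd $m$ this shift changes the sign of $\vartheta_{0,0,\rho}$. So $\Lambda(\mu\vartheta_{0,0,\rho})=0$ for small $\rho$.

Write the loop \eqref{loop} as $\sum_{j\in\mathbb Z}\alpha_je^{ijy}$, with $\alpha_j=\alpha_{-j}$ real. For $z=e^{t\mu\partial_y^2}(\mu\vartheta)$,
\[
\re z=\frac12\sum_j\alpha_j\big(\mu e^{-\mu j^2t}+\bar\mu e^{-\bar\mu j^2t}\big)e^{ijy},\qquad
z_y^2=-\mu^2\sum_{k,l}\alpha_k\alpha_l\,kl\,e^{-\mu(k^2+l^2)t}e^{i(k+l)y}.
\]
So the integral in \eqref{Lam} equals
\[
-\frac{\mu^2}2\sum_{\substack{j+k+l=0\\ kl\neq0}}\alpha_j\alpha_k\alpha_l\,J_{jkl},\qquad
J_{jkl}=\frac{kl}{j^2+k^2+l^2}+\frac{\bar\mu\,kl}{\bar\mu j^2+\mu(k^2+l^2)} .
\]
The monomial $\rho^2\sigma$ comes from the permutations of $\pm(1,m,-m-1)$. Its coefficient is $c_m=-\frac{\mu^2}8\sum J_{jkl}$, where the sum runs over the six permutations of $(1,m,-m-1)$. As $m\to\infty$, the two terms with $j=1$ each tend to $-\frac12(1+\bar\mu/\mu)$, and the other four are $O(1/m)$. Hence $c_m\to\mu\mu_2/4$. Since $\mu_1\neq0$, we can fix an odd $m$ with $c_m\notin\mathbb R$.

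The function $\Theta(p,\sigma,\rho)=\mu^{-1}\Lambda(\mu\vartheta_{p,\sigma,\rho})$ is smooth near $0$, and \eqref{Lam} is its Taylor expansion. Therefore
\[
\partial_p\Theta(0,0,\rho)=1+O(\rho^2),\qquad\partial_\sigma\Theta(0,0,\rho)=-c_m\rho^2+O(\rho^3).
\]
For small $\rho=\rho_0>0$ these two numbers are linearly independent over $\mathbb R$. The inverse function theorem completes the proof.
\end{proof}

\end{document}
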